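# Rigidity of Minty's Theorem for (A, η)-Accretive Mappings in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine the kernels $\eta$ for which every maximal $\eta$-accretive mapping is $(A,\eta)$-accretive. Let $X$ be a real reflexive smooth Banach space of dimension at least two, let $\eta$ be skew with $\|\eta(x,y)\|\le\tau\|x-y\|$, and let $A$ be onto, Lipschitz continuous and strongly $\eta$-accretive. In infinite dimensions we also assume that each $J_q(\eta(\cdot,y))$ is continuous and that the convex hull of its range has an interior point. We prove that Minty's theorem holds for $(A,\eta)$ if and only if $J_q(\eta(x,y))$ is a positive multiple of $g(x)-g(y)$ for a homeomorphism $g$ of $X$ onto $X^*$. In that case the $\eta$-accretive mappings are ordinary monotone operators in other coordinates, and $X$ is isomorphic to a Hilbert space. For continuous kernels in finite dimensions, every failure is witnessed by a three-point mapping that cannot be extended to a fourth point.

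**Keywords**—$(A,\eta)$-accretive mapping, Minty's theorem, Resolvent operator, Variational inclusion, Monotone extension, Characterization of Hilbert space.

## 1. INTRODUCTION

The resolvent method for monotone inclusions rests on the theorem of Minty [1]: if a monotone operator $M$ in a Hilbert space has no proper monotone extension, then $I+\rho M$ is onto for all $\rho>0$. To treat wider classes of inclusions, Huang and Fang [2,3] replaced the difference $x-y$ in the definition of monotonicity by a kernel $\eta(x,y)$, while Fang and Huang [4] and Verma [5] replaced $I$ by a nonlinear mapping $A$. Lan, Cho and Verma [6] combined the two changes in the notion of an $(A,\eta)$-accretive mapping. In all these definitions the surjectivity of $A+\rho M$ is a hypothesis. For $\eta$-accretive mappings it implies maximality (compare [6, Theorem 3.1]). The converse, which would give a way of verifying the hypothesis, is not addressed in [6].

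For $\eta(x,y)=x-y$ and $A=I$, Calvert [7] and Crandall and Liggett [8] showed that the converse can fail in Banach spaces. Cernès [9] showed that it characterizes Hilbert spaces among the uniformly convex spaces with uniformly convex dual; see also Reich [10]. Versions of Minty's theorem for monotone operators with nonlinear $A$ are given in [11], and the corresponding question in CAT(0) spaces is studied in [12]. In these works the kernel is prescribed by the geometry of the space. In the $(A,\eta)$-theory it is free, so one may hope to choose it so as to obtain a new class of solvable inclusions, or to restore Minty's theorem in $L_p$.

We show that neither is possible for the *admissible* pairs of Definition 2.2. These are the pairs of [6, Theorem 4.1] with $\eta$ skew and $A$ onto, subject in infinite dimensions to a continuity and nondegeneracy condition. For such a pair, Minty's theorem holds exactly when
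$$J_q(\eta(x,y))=\lambda(x,y)\,\big(g(x)-g(y)\big),\qquad \lambda(x,y)>0,$$
for a homeomorphism $g:X\to X^*$. Then $M$ is $\eta$-accretive if and only if $M\circ g^{-1}$ is monotone, and $X$ must be isomorphic to a Hilbert space. We assume no differentiability, homogeneity or translation invariance of $\eta$, and in finite dimensions not even continuity. An example in $\mathbb R^3$ shows that the conclusion fails if $A$ is only locally Lipschitz continuous.

The proof reconstructs an affine geometry from the directions of $J_q(\eta(x,y))$. Minty's theorem gives an extension property of the type studied by Debrunner and Flor [13]. Its dual form is an equilibrium of forces on four points, as in the duality between expansive motions and stresses [14]. The equilibrium still allows "planes" with the geometry of a sphere. We exclude them by an argument at infinity, based on the fact that large finite sets contain almost straight angles [15]. The regularity of $g$ then follows from a theorem of Kovalev [16].

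## 2. PRELIMINARIES

Throughout, $X$ is a real reflexive smooth Banach space with $\dim X\ge2$, and $q>1$. This includes the $q$-uniformly smooth spaces of dimension at least two. For $x\in X$, let $J_q(x)$ be the unique $f\in X^*$ with $\langle x,f\rangle=\|x\|^q$ and $\|f\|=\|x\|^{q-1}$. The mapping $J_q$ is odd and onto.

We write $f\sim f'$ if $f$ is a positive multiple of $f'$. A *positive combination* is a linear combination whose coefficients are all strictly positive.

**DEFINITION 2.1** (see [6]). Let $\eta:X\times X\to X$, $A:X\to X$ and $M:X\to2^X$, where $M$ may take empty values.

(i) $\eta$ is *$\tau$-Lipschitz* if $\|\eta(x,y)\|\le\tau\|x-y\|$, and *skew* if $\eta(x,y)=-\eta(y,x)$, for all $x,y$.

(ii) $A$ is *$r$-strongly $\eta$-accretive*, with $r>0$, if $\langle Ax-Ay,J_q(\eta(x,y))\rangle\ge r\|x-y\|^q$ for all $x,y$.

(iii) $M$ is *$m$-relaxed $\eta$-accretive* if $\langle u-v,J_q(\eta(x,y))\rangle\ge-m\|x-y\|^q$ whenever $u\in M(x)$ and $v\in M(y)$. It is *$\eta$-accretive* if this holds with $m=0$.

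(iv) $M$ is *$(A,\eta)$-accretive* if it is $m$-relaxed $\eta$-accretive for some $m$ and $(A+\rho M)(X)=X$ for all $\rho>0$.

We call $M$ *maximal $\eta$-accretive* if it is $\eta$-accretive and its graph lies in no larger $\eta$-accretive graph. (In [2] the word "maximal" refers instead to the range condition.)

**DEFINITION 2.2.** The pair $(A,\eta)$ is *admissible* if

(i) $\eta$ is skew and $\tau$-Lipschitz;

(ii) $A$ is onto, $\sigma$-Lipschitz continuous and $r$-strongly $\eta$-accretive;

(iii) in case $\dim X=\infty$, for each $y$ the mapping $x\mapsto J_q(\eta(x,y))$ is norm continuous and the convex hull of its range has an interior point.

**REMARK 2.1.** Condition (i) does not imply that $\eta$ is continuous off the diagonal. Condition (iii) holds if $X$ is uniformly smooth and each $\eta(\cdot,y)$ is continuous and onto. Since $\|Ax-Ay\|\ge r\tau^{1-q}\|x-y\|$, the mapping $A$ is bi-Lipschitz. In finite dimensions its surjectivity is therefore automatic, by invariance of domain.

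Besides the classical theorems of Farkas and Ramsey, we need three known results.

**LEMMA 2.1** (Browder [17]; see [18, Chapter 32]). *Let $Y$ be a reflexive Banach space, let $N:Y\to2^{Y^*}$ be maximal monotone, and let $N(\xi_0)\neq\emptyset$. Suppose $T:Y\to Y^*$ is monotone, continuous and bounded on bounded sets, and $\langle T\xi,\xi-\xi_0\rangle/\|\xi\|\to\infty$ as $\|\xi\|\to\infty$. Then $T+N$ is onto.*

**LEMMA 2.2** (a case of Ekeland's principle [19]). *Let $S\subset X$ be closed and nonempty, let $e\in X^*$ be bounded above on $S$, and let $\delta>0$. Then there is $x\in S$ with $\langle y-x,e\rangle<\delta\|y-x\|$ for all $y\in S\setminus\{x\}$.*

**LEMMA 2.3** (Kovalev [16]; see also [20, Theorem 1.3]). *Let $\delta>0$, and let $f:\mathbb R^2\to\mathbb R^2$ be nonconstant with*
$$\langle f(s)-f(s'),s-s'\rangle\ge\delta|f(s)-f(s')|\,|s-s'|\qquad\text{for all }s,s'.$$
*Then there is a homeomorphism $\vartheta$ of $[0,\infty)$, depending only on $\delta$, such that for $s\neq s_0$,*
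$$|f(s')-f(s_0)|\le\vartheta\big(|s'-s_0|/|s-s_0|\big)\,|f(s)-f(s_0)|.$$

## 3. DIRECTION FIELDS AND MONOTONE EXTENSIONS

Whether a mapping is $\eta$-accretive depends only on the directions of the functionals $J_q(\eta(x,y))$. This section studies such systems of directions.

**DEFINITION 3.1.** A *direction field* is a mapping $d:X\times X\to X^*$ such that $d(y,x)=-d(x,y)$, $\|d(x,y)\|=1$ for $x\ne y$, and, for some $\delta>0$,
$$\langle y-x,d(x,y)\rangle\ge\delta\|y-x\|\qquad\text{for all }x,y\in X.\tag{3.1}$$
A set $G\subset X\times X$ is *$d$-monotone* if $\langle v-u,d(x,y)\rangle\ge0$ for all $(x,u),(y,v)\in G$.

Up to and including Theorem 3.1, $d$ is a direction field with the following properties.

**(P1)** For each $x$, the mapping $d(x,\cdot)$ is norm continuous on $X\setminus\{x\}$.

**(P2)** For each $x$ and each unit vector $e\in X^*$, there are points $y$ arbitrarily close to $x$ with $d(x,y)=e$.

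**(P3)** If $G$ is $d$-monotone and has at most three elements, then for each $o\in X$ there is $w\in X$ such that $G\cup\{(o,w)\}$ is $d$-monotone.

**LEMMA 3.1.** *Let $n\le3$ and $\sum_{i=1}^n\lambda_i d(o,x_i)=0$ with all $\lambda_i>0$. Then there are $\omega_{ij}=\omega_{ji}\ge0$ such that*
$$\lambda_i\,d(o,x_i)=\sum_{j\ne i}\omega_{ij}\,d(x_j,x_i),\qquad i=1,\dots,n.\tag{3.2}$$
*In particular, for each unit vector $e$,*
$$d(x,o)=d(o,y)=e\quad\Longrightarrow\quad d(x,y)=e.\tag{3.3}$$

PROOF. Suppose $u_1,\dots,u_n\in X$ satisfy $\langle u_i-u_j,d(x_j,x_i)\rangle\ge0$ for $i<j$. By (P3) there is $w$ with $\langle u_i-w,d(o,x_i)\rangle\ge0$ for all $i$. Hence $\sum_i\lambda_i\langle u_i,d(o,x_i)\rangle\ge0$.

By Farkas' lemma, the last linear form on $X^n$ is a nonnegative combination of the forms $\langle u_i-u_j,d(x_j,x_i)\rangle$. Comparing the coefficients of $u_i$ gives (3.2). The case $n=2$ gives (3.3). ∎

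**LEMMA 3.2.** *Let $x,y,z$ be distinct. If two of the vectors $d(x,y)$, $d(y,z)$, $d(z,x)$ are parallel, then all three are.*

PROOF. In view of (3.3), it suffices to exclude distinct points $o,b,y$ with
$$d(o,y)=d(b,y)=e,\qquad f:=d(o,b)\ne\pm e.$$
Suppose they exist. Put $P=\operatorname{span}\{e,f\}$ and $Z=\{x:d(x,y)=e\}$. Call a unit vector $h\in P\setminus\mathbb Re$ *good at* $p\in Z$ if $d(p,z)=h$ for some $z\in Z$.

We claim that if $f'$ is good at $p$, then so is every unit vector $h$ that is a positive combination of $-e$ and $-f'$. Let $p'\in Z$ satisfy $d(p,p')=f'$. By (P2) and (P1), choose $z$ with $d(p,z)=h$ so close to $p$ that $d(p',z)\ne h$ and $d(z,y)\ne-e$. Apply (3.2) with centre $p$ to the points $y,p',z$. The equations at $z$ and at $y$ have the form
$$\lambda h=\omega\,d(y,z)+\omega'd(p',z),\qquad \lambda'e=\omega\,d(z,y)+\omega''e,$$
where $\lambda,\lambda'>0$ and $\omega,\omega',\omega''\ge0$. The first equation forces $\omega>0$, and the second then gives $d(z,y)=e$. So $z\in Z$, which proves the claim.

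Every unit vector of $P\setminus\mathbb Re$ is a positive multiple of some $\alpha e\pm f$. By the claim, if the direction of $\alpha e\pm f$ is good at $p$, then so is the direction of $\alpha'e\mp f$ for every $\alpha'<-\alpha$. Applying this three times, we see that if one direction is good at $p$, then all are.

Choose a unit vector $h\in P\setminus\mathbb Re$ with $\|h-e\|<\delta$, and put
$$S=\{o\}\cup\{z\in Z:d(o,z)=h\}.$$
By (P1), the set $\{o\}\cup\{z:d(o,z)=h\}$ is closed. It omits $y$, so $S$ is closed as well. For $z\in S$, (3.1) gives
$$(\delta-\|h-e\|)\,\|z-o\|\le\langle z-o,e\rangle\le\langle y-o,e\rangle,$$
so $S$ is bounded.

Now $f$ is good at $o$, and $-h$ is good at every other point of $S$. Hence $h$ is good at every $p\in S$. By (3.3), each $p\in S$ therefore has a point $z\in S$ with $d(p,z)=h$. This contradicts (3.1) and Lemma 2.2. ∎

Three distinct points form a *triangle* if their three directions are not all parallel. By Lemma 3.2, no two of these directions are then parallel.

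**LEMMA 3.3.**

(i) *For $o\in X$ and a unit vector $e\in X^*$, the ray $L(o,e)=\{o\}\cup\{x:d(o,x)=e\}$ is the image of a continuous curve $\gamma:[0,\infty)\to X$ with $\gamma(0)=o$, $\langle\gamma(t)-o,e\rangle=t$, and $d(\gamma(s),\gamma(t))=e$ for $s<t$.*

(ii) *If $\|z_k\|\to\infty$, then $\liminf_k\|d(a,z_k)+d(b,z_k)\|\ge2\delta$ for all $a,b\in X$.*

(iii) *Let $E\subset X^*$ be a finite-dimensional subspace. There is no infinite family of sequences $(z^i_k)_k$, $i\in\mathbb N$, each tending to infinity in norm, such that for all $i\ne j$ the vectors $d(z^i_k,z^j_l)$ converge to an element $D_{ij}\in E$ as $k,l\to\infty$.*

PROOF. (i) Given $t\ge0$, apply Lemma 2.2 to the closed set $S=\{x\in L(o,e):\langle x-o,e\rangle\le t\}$. We get $x\in S$ such that no $y\in S$ has $d(x,y)=e$. By (P2) and (3.3), this forces $\langle x-o,e\rangle=t$.

By Lemma 3.2, distinct $x,x'\in L(o,e)$ satisfy $d(x,x')=\pm e$. By (3.1), the sign is that of $\langle x'-x,e\rangle$, and $\delta\|x'-x\|\le|\langle x'-x,e\rangle|$. This proves (i).

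(ii) By (3.1), $\langle z_k,d(a,z_k)\rangle\ge\delta\|z_k-a\|-\|a\|$, and likewise for $b$. Add the two inequalities and divide by $\|z_k\|$.

(iii) Let $i,j,m$ be distinct. Apply (ii) to the sequence $(z^j_l)_l$ with $a=z^i_k$ and $b=z^m_k$, and then let $k\to\infty$. Since $D_{mj}=-D_{jm}$, we obtain
$$\|D_{ij}-D_{jm}\|\ge2\delta.$$
Partition the unit sphere of $E$ into finitely many sets of diameter less than $2\delta$. By Ramsey's theorem there are $i<j<m$ with $D_{ij}$ and $D_{jm}$ in the same set, a contradiction. ∎

We now fix some notation. Given a base point $o$, write $v_x=d(o,x)$ for $x\ne o$. Call $x,y$ *independent* if $v_x,v_y$ are linearly independent. Say that $x,y,z$ *surround* $o$ if they are pairwise independent and $\lambda_1v_x+\lambda_2v_y+\lambda_3v_z=0$ for some $\lambda_i>0$. In that case (3.2) reads
$$\lambda_1v_x=W_3-W_1,\qquad\lambda_2v_y=W_1-W_2,\qquad\lambda_3v_z=W_2-W_3,\tag{3.4}$$
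where
$$W_1\sim d(x,y),\qquad W_2\sim d(y,z),\qquad W_3\sim d(z,x).$$
Indeed, no coefficient $\omega_{ij}$ vanishes. For instance, $W_1=0$ would make $d(z,x)$ parallel to $v_x$, although $o,x,z$ form a triangle.

On a two-dimensional subspace of $X^*$, $[\cdot,\cdot]$ denotes a fixed nonzero alternating bilinear form.

**LEMMA 3.4.** *If $x,o,y$ form a triangle, then $d(x,y)$ is a positive combination of $d(x,o)$ and $d(o,y)$.*

PROOF. Fix $o$ and a two-dimensional subspace $P\subset X^*$, and let $\Pi=\{x\ne o:v_x\in P\}$. In Steps 1–4 we show that $d(x,y)\in P$ for all independent $x,y\in\Pi$.

*Step 1.* Fix $x\in\Pi$. Let $\psi$ be a function defined on the points of $\Pi$ independent of $x$, with $\psi(y)=\psi(z)$ whenever $x,y,z$ surround $o$. Then $\psi$ is constant.

To see this, fix $f\in P\setminus\mathbb Rv_x$ and write $v_y\sim\alpha_yv_x\pm f$. By (P2), every choice of $\alpha_y$ and of the sign occurs. The points $x,y,z$ surround $o$ exactly when the signs for $y$ and $z$ are opposite and $\alpha_y+\alpha_z<0$. So any two points with the same sign have a common partner with the other sign, and the assertion follows.

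*Step 2.* Let $\pi:X^*\to X^*/P$ be the quotient map. For independent $x,y\in\Pi$, let $N(x,y)$ be the set of positive multiples of $\pi d(x,y)/[v_x,v_y]$. Then $N(x,y)=N(y,x)$.

If $x,y,z\in\Pi$ surround $o$, then $[v_x,v_y]$ and $[v_z,v_x]$ have the same sign, and $\pi W_1=\pi W_3$ by (3.4). Hence $N(x,y)=N(x,z)$. By Step 1 and symmetry, $N$ is constant. We must show that its value is $\{0\}$. Suppose instead that it is the open ray through $\pi n$, where $n\notin P$.

*Step 3.* For independent $x,y\in\Pi$, let $\Phi(x,y)$ be the positive multiple of $d(x,y)$ with $\pi\Phi(x,y)=[v_x,v_y]\,\pi n$. Since $\Phi(y,x)=-\Phi(x,y)$, there is a real function $\mu$ with
$$\Phi(x,y)=[v_x,v_y]\,n+\mu(x,y)v_y-\mu(y,x)v_x.$$

Let $x,y,z\in\Pi$ surround $o$. By (3.4), $\Phi(x,y)$ and $\Phi(x,z)$ both lie in $\operatorname{span}\{v_x,d(x,y)\}$, which meets $P$ in $\mathbb Rv_x$. The vector
$$[v_x,v_z]\,\Phi(x,y)-[v_x,v_y]\,\Phi(x,z)$$
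lies in $P$, and hence in $\mathbb Rv_x$. Applying $[v_x,\cdot]$ to it gives $\mu(x,y)=\mu(x,z)$. By Step 1, $\mu(x,y)=s(x)$ depends only on $x$. Thus
$$d(x,y)\sim[v_x,v_y]\,n+s(x)v_y-s(y)v_x.\tag{3.5}$$

*Step 4.* For each unit vector $v\in P$, choose by Lemma 3.3(i) points $z_k^v\in L(o,v)\setminus\{o\}$ with $\|z_k^v\|\to\infty$ and $s(z_k^v)\to s_v\in[-\infty,\infty]$.

The limit $s_v$ is finite. Otherwise take $a,b\in\Pi$ with $v_a=-v_b\notin\mathbb Rv$. Then (3.5) gives $d(z_k^v,a)+d(z_k^v,b)\to0$, contrary to Lemma 3.3(ii).

Consequently, for linearly independent unit vectors $v,w\in P$, the vectors $d(z^v_k,z^w_l)$ converge as $k,l\to\infty$ to the normalization of the nonzero vector
$$[v,w]\,n+s_vw-s_wv\in P+\mathbb Rn.$$
Taking infinitely many pairwise independent $v$, we contradict Lemma 3.3(iii). Hence $d(x,y)\in P$.

*Step 5.* Let $x,o,y$ form a triangle, and let $\gamma$ parametrize $L(o,v_y)$. By what we have proved,
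$$d(x,\gamma(t))=\alpha(t)v_y-\beta(t)v_x,\qquad t\ge0.$$
The function $\beta$ is continuous by (P1), satisfies $\beta(0)=1$, and never vanishes by Lemma 3.2. So the coefficient of $d(x,o)$ in $d(x,y)$ is positive. Exchanging $x$ and $y$ gives the same for the coefficient of $d(o,y)$. ∎

**THEOREM 3.1.** *Let $d$ be a direction field with properties* (P1)–(P3). *Then there is a bijection $g:X\to X^*$ such that*
$$d(x,y)\sim g(y)-g(x)\qquad\text{for all }x\ne y.\tag{3.6}$$

PROOF. Fix $o$. For independent $x,y$, Lemma 3.4 gives a unique real number $c(x,y)$ with
$$d(x,y)\sim \exp(c(x,y))\,v_y-v_x,$$
and $c(y,x)=-c(x,y)$. In the plane spanned by $v_x$ and $v_y$ we have
$$\exp c(x,y)=\frac{[v_x,d(x,y)]}{[v_y,d(x,y)]}.\tag{3.7}$$

*Step 1.* We show that $\Delta(x,y,z):=c(x,y)+c(y,z)+c(z,x)$ vanishes for all pairwise independent $x,y,z$. As $\Delta$ is alternating, three cases suffice.

(a) *The vectors $v_x,v_y,v_z$ are linearly independent.* By Lemma 3.4, the vectors $d(x,y)$, $d(y,z)$, $d(z,x)$ are linearly dependent. In the basis $v_x,v_y,v_z$, the determinant of $\exp(c(x,y))v_y-v_x$ and its two cyclic analogues is $\exp\Delta-1$. Hence $\Delta=0$.

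(b) *The points $x,y,z$ surround $o$.* By (3.7),
$$\exp\Delta=\frac{[v_x,W_1]}{[v_y,W_1]}\cdot\frac{[v_y,W_2]}{[v_z,W_2]}\cdot\frac{[v_z,W_3]}{[v_x,W_3]}.$$
By (3.4), $[v_x,W_1]=[v_x,W_3]$, $[v_y,W_2]=[v_y,W_1]$ and $[v_z,W_3]=[v_z,W_2]$. Hence $\Delta=0$.

(c) *The vector $v_y$ is a positive combination of $v_x$ and $v_z$.* Suppose that $v_y$ is also a positive combination of $v_{x'}$ and $v_z$. Then $v_x$ and $v_{x'}$ lie in the same plane, on the same side of $\mathbb Rv_y$. Choose $w$ with $-v_w\sim v_y+\varepsilon v_x$. For small $\varepsilon>0$, each of the triples
$$(x,y,w),\qquad(z,x,w),\qquad(x',y,w),\qquad(z,x',w)$$
surrounds $o$. The identity
$$\Delta(x,y,z)=\Delta(x,y,w)+\Delta(y,z,w)+\Delta(z,x,w)$$
and case (b) now give $\Delta(x,y,z)=\Delta(y,z,w)=\Delta(x',y,z)$. By symmetry, $z$ can be replaced in the same way.

Choose $x',z'$ with $d(x',y)=d(y,z')=v_z$. By Lemma 3.4,
$$v_{x'}=\alpha v_y-\beta v_z,\qquad v_{z'}=\alpha'v_y+\beta'v_z,\qquad\alpha,\beta,\alpha',\beta'>0.$$
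So $v_y$ is a positive combination of $v_{x'},v_z$, and also of $v_{x'},v_{z'}$. Hence
$$\Delta(x,y,z)=\Delta(x',y,z)=\Delta(x',y,z').$$
By (3.3), all directions among $x',y,z'$ equal $\pm v_z$. The product of the three quotients (3.7) therefore telescopes, and $\Delta(x',y,z')=0$.

*Step 2.* Fix $p\ne o$. If $x$ is independent of $p$, put $\varphi(x)=c(p,x)$. For the remaining $x\ne o$, put $\varphi(x)=\varphi(y)+c(y,x)$, where $y$ is independent of $p$. By Step 1, two mutually independent choices of $y$ give the same value, and any two choices can be compared with a third. Step 1 also gives $c(x,y)=\varphi(y)-\varphi(x)$ for all independent $x,y$. Define
$$g(o)=0,\qquad g(x)=\exp(\varphi(x))\,v_x\quad(x\neq o).$$
Then (3.6) holds if $x,y$ are independent or if one of them is $o$.

In the remaining case $v_y=\pm v_x$, and by Lemma 3.2 both $d(x,y)$ and $g(y)-g(x)$ lie in $\mathbb Rv_x$. Choose $z$ independent of $x$. Then $d(x,z)\notin\mathbb Rv_x$, so $x,z,y$ form a triangle. Both $d(x,y)$ and
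$$g(y)-g(x)=(g(z)-g(x))+(g(y)-g(z))$$
are positive combinations of the linearly independent vectors $d(x,z)$ and $d(z,y)$. Being parallel, they are positive multiples of each other. This proves (3.6), and in particular $g$ is injective.

*Step 3.* It remains to show that $g$ is onto. For a unit vector $v$, let $\gamma_v$ parametrize $L(o,v)$, and write $g(\gamma_v(t))=\ell_v(t)v$. By (3.6), $\ell_v$ increases strictly from $\ell_v(0)=0$. If $v_a\notin\mathbb Rv$, then $d(a,\gamma_v(t))\sim\ell_v(t)v-g(a)$, so $\ell_v$ is continuous by (P1).

Call $v$ *exceptional* if $\ell_v(\infty)=\lim_{t\to\infty}\ell_v(t)$ is finite. If $v$ is not exceptional, then $g(X)$ contains all positive multiples of $v$. A two-dimensional subspace $P$ contains only finitely many exceptional vectors. Otherwise the sequences $(\gamma_v(k))_k$, whose images under $g$ have distinct limits in $P$, would contradict Lemma 3.3(iii).

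Suppose $v\in P$ is exceptional. Choose $w\in P\setminus\mathbb Rv$ so that neither of the vectors $\ell_v(\infty)v\pm w$ has an exceptional direction. These vectors are then $g(a)$ and $g(b)$ for some $a,b$. By (3.6), $d(a,\gamma_v(k))+d(b,\gamma_v(k))\to0$, contrary to Lemma 3.3(ii). So no vector is exceptional, and $g(X)=X^*$. ∎

The next result follows from Kovalev's theorem and a standard smoothing argument.

**THEOREM 3.2.** *Let $d$ be a direction field, and let $g:X\to X^*$ be a bijection satisfying* (3.6). *Then*

(1) *$g$ is a homeomorphism, and $g$ and $g^{-1}$ are bounded on bounded sets;*

(2) *every bijection satisfying* (3.6) *has the form $cg+b$ with $c>0$ and $b\in X^*$;*

(3) *$X$ is isomorphic to a Hilbert space.*

PROOF. Put $T=g^{-1}$. By (3.1),
$$\langle T\xi-T\zeta,\xi-\zeta\rangle\ge\delta\|T\xi-T\zeta\|\,\|\xi-\zeta\|.\tag{3.8}$$
Let $\xi_0+P$ be an affine plane in $X^*$. By John's theorem there is a linear bijection $U:\mathbb R^2\to P$ with $|s|\le\|Us\|\le\sqrt2\,|s|$. Define $f:\mathbb R^2\to\mathbb R^2$ by $\langle f(s),s'\rangle=\langle T(\xi_0+Us),Us'\rangle$.

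By (3.8), the norm of each increment of $f$ lies between $\delta$ and $\sqrt2$ times the norm of the corresponding increment of $T$. Also, $f$ satisfies the hypothesis of Lemma 2.3 with constant $\delta/\sqrt2$. Since any three points lie in a plane, there is $H=H(\delta)$ such that
$$\|T\zeta-T\xi_0\|\le H\|T\xi-T\xi_0\|\qquad\text{whenever }\|\zeta-\xi_0\|\le\|\xi-\xi_0\|.\tag{3.9}$$

(1) Fixing $\xi$ in (3.9) shows that $T$ is bounded on balls. As $T$ is onto, the right side can be made arbitrarily small with $\xi\ne\xi_0$, so $T$ is continuous.

Fixing $\zeta\ne\xi_0$ instead gives the positive lower bound $\|T\zeta-T\xi_0\|/H$ for $\|T\xi-T\xi_0\|$ whenever $\|\xi-\xi_0\|\ge\|\zeta-\xi_0\|$. Hence $g$ is continuous. This lower bound can be made arbitrarily large, so $g$ is bounded on bounded sets.

(2) Let $g'$ be another such bijection and $\psi=g'\circ T$. Then $\psi(\xi)-\psi(\zeta)=c_{\xi\zeta}(\xi-\zeta)$ with $c_{\xi\zeta}>0$. Summing over the sides of a nondegenerate affine triangle shows that its three factors agree. Hence the factor is constant.

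(3) Let $E\ne\{0\}$ be a finite-dimensional subspace of $X^*$. For a smooth compactly supported function $\chi\ge0$ on $E$, put
$$Q(\xi)=-\int_E\langle T\zeta,\xi\rangle\,\partial_\xi\chi(\zeta)\,d\zeta=\lim_{t\downarrow0}\frac1t\int_E\langle T(\zeta+t\xi)-T\zeta,\xi\rangle\,\chi(\zeta)\,d\zeta.$$
This is a nonnegative quadratic form on $E$. We can choose $\chi$ with $Q\neq0$. Otherwise the continuous function $\zeta\mapsto\langle T\zeta,\xi\rangle$ would be constant in the direction $\xi$, contrary to (3.8).

For unit vectors $\xi,\xi'\in E$ and $t>0$, (3.9) and (3.8) give
$$\langle T(\zeta+t\xi')-T\zeta,\xi'\rangle\le H\|T(\zeta+t\xi)-T\zeta\|\le\frac H\delta\langle T(\zeta+t\xi)-T\zeta,\xi\rangle.$$
Thus $Q(\xi')\le(H/\delta)Q(\xi)$, and a multiple $Q_E$ of $Q$ satisfies
$$\|\xi\|^2\le Q_E(\xi)\le(H/\delta)\|\xi\|^2,\qquad\xi\in E.$$
Take the pointwise limit of $Q_E$ along an ultrafilter refining the inclusion order on the subspaces $E$. The limit is a quadratic form on $X^*$ with the same bounds. So $X^*$, and hence $X$, is isomorphic to a Hilbert space. ∎

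## 4. RESOLVENT OPERATORS AND VARIATIONAL INCLUSIONS

Let $(A,\eta)$ be admissible. Since $A$ is a bijection and $\eta(x,y)\ne0$ for $x\ne y$, we can define
$$d(Ay,Ax)=\frac{J_q(\eta(x,y))}{\|J_q(\eta(x,y))\|}\quad(x\ne y),\qquad d(x,x)=0.\tag{4.1}$$
This is a direction field with $\delta=r/(\sigma\tau^{q-1})$. A mapping $M$ is (maximal) $\eta$-accretive exactly when the set $\{(Ax,u):u\in M(x)\}$ is (maximal) $d$-monotone.

**LEMMA 4.1.** *Let $(A,\eta)$ be admissible, and suppose every maximal $\eta$-accretive mapping is $(A,\eta)$-accretive. Then the direction field* (4.1) *has properties* (P1)–(P3).

PROOF. By Zorn's lemma, each $d$-monotone set lies in a maximal one, $G$. By hypothesis, $\{x+\rho u:(x,u)\in G\}=X$ for all $\rho>0$. For $(x,u),(y,v)\in G$ we have
$$\delta\|y-x\|\le\langle(y+v)-(x+u),d(x,y)\rangle\le\|(y+v)-(x+u)\|.$$
Hence the resolvent $R:x+u\mapsto x$ is well defined and Lipschitz continuous on $X$. In particular, $G=\{(x,u):R(x+u)=x\}$ is closed. In each step below, $G$ denotes a maximal extension of the set under consideration, and $R$ its resolvent.

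*Step 1: property* (P1). In infinite dimensions this follows from Definition 2.2(iii). Let $\dim X<\infty$, and suppose (P1) fails. Then there are $x_k\to x\ne y$ with $d(y,x_k)\to f\ne d(y,x)$. Both $f$ and $d(y,x)$ are unit vectors, so there is $u$ with
$$\langle u,f\rangle>0>\langle u,d(y,x)\rangle.$$
For large $k_0$, the set $\{(y,0)\}\cup\{(x_k,u):k\ge k_0\}$ is $d$-monotone. Since $G$ is closed, it contains both $(y,0)$ and $(x,u)$, which is impossible.

*Step 2: every direction occurs at every point.* Fix $y$, and let $D=\{t\,d(y,x):t\ge0,\ x\in X\}$. We first show that this cone is convex. Let $e_1=d(y,a)$ and $e_2=d(y,b)$ be linearly independent, and let $K$ be the convex cone they generate. It suffices to show that $K\subset D$.

Put $K^\circ=\{u\in X:\langle u,e_1\rangle\le0,\ \langle u,e_2\rangle\le0\}$. The set
$$(\{y\}\times K^\circ)\cup\{(a,0),(b,0)\}$$
is $d$-monotone. If $(x,w)\in G$, then $\langle w-u,d(y,x)\rangle\ge0$ for all $u\in K^\circ$. Thus $d(y,x)$ is nonpositive on the cone $K^\circ$, and so $d(y,x)\in K$. Moreover, if $Rz=y$, then comparing $(y,z-y)$ with $(a,0)$ and $(b,0)$ gives $z-y\in K^\circ$.

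The set $\Omega=X\setminus(y+K^\circ)$ is a union of two intersecting open half-spaces, so it is connected. It contains $a$ and $b$ by (3.1). The mapping $z\mapsto d(y,Rz)$ is continuous on $\Omega$, and its values lie in the arc of unit vectors of $K$. Since $Ra=a$ and $Rb=b$, it attains both endpoints, and hence covers the arc. Thus $K\subset D$.

Now $D$ is a convex cone, and in infinite dimensions it has an interior point by Definition 2.2(iii). If $D\ne X^*$, then separation and reflexivity give $u\in X\setminus\{0\}$ with $\langle u,d(y,x)\rangle\le0$ for all $x$. For $x=y+u$ this contradicts (3.1). Hence $D=X^*$.

*Step 3: property* (P2). Given $y$ and a unit vector $e$, choose $b$ with $d(y,b)=e$. The set $\{y,b\}\times\ker e$ is $d$-monotone. Let $0<t<\langle b-y,e\rangle$, choose $z$ with $\langle z-y,e\rangle=t$, and put $x=Rz$ and $w=z-x$. Since $(x,w)\in G$, both $d(y,x)$ and $d(x,b)$ vanish on $\ker e$. So they belong to $\{0,e,-e\}$.

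If $\langle w,e\rangle<0$, then $\langle x-y,e\rangle>0$, so $d(y,x)=e$. Comparison with $(y,0)$ then gives $\langle w,e\rangle\ge0$, a contradiction. Similarly, $\langle w,e\rangle>0$ gives $d(x,b)=e$, and comparison with $(b,0)$ gives a contradiction. Hence $\langle x-y,e\rangle=t$. It follows that $d(y,x)=e$ and $\|x-y\|\le t/\delta$.

*Step 4: property* (P3). Let $\{(x_i,u_i)\}$ be a finite $d$-monotone set, and let $o\in X$. Choose $t\ge\max_i\|u_i\|$. Choose $\ell$ so large that, for all $i$ and all $y$ with $\|y-o\|=\ell$,
$$\langle y-o,d(x_i,y)\rangle\ge\delta\|y-x_i\|-\|x_i-o\|\ge1.$$
Then the set
$$\{(x_i,u_i)\}\cup\{(y,t(y-o)):\|y-o\|=\ell\}$$
is $d$-monotone. For each $\rho>0$ there is $(z_\rho,w_\rho)\in G$ with $z_\rho+\rho w_\rho=o$.

If $w_\rho\ne0$, put $y=o+\ell w_\rho/\|w_\rho\|$. Then $y-z_\rho$ is a positive multiple of $w_\rho$, so
$$\delta\|w_\rho\|\le\langle w_\rho,d(z_\rho,y)\rangle\le\langle t(y-o),d(z_\rho,y)\rangle\le t\ell.$$
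Hence $z_\rho\to o$ as $\rho\to0$, and along some sequence $w_\rho$ converges weakly to a point $w$. If $x_i\ne o$, then (P1) allows us to pass to the limit in $\langle u_i-w_\rho,d(z_\rho,x_i)\rangle\ge0$. This gives $\langle u_i-w,d(o,x_i)\rangle\ge0$, which also holds trivially if $x_i=o$. ∎

We can now prove the main result.

**THEOREM 4.1.** *Let $X$ be a real reflexive smooth Banach space with $\dim X\ge2$, and let $(A,\eta)$ be admissible. The following are equivalent.*

(1) *Every maximal $\eta$-accretive mapping is $(A,\eta)$-accretive.*

(2) *There is a bijection $g:X\to X^*$ such that $J_q(\eta(x,y))$ is a positive multiple of $g(x)-g(y)$ for all $x\ne y$.*

(3) *For every maximal $\eta$-accretive $M$, every Lipschitz continuous strongly $\eta$-accretive $F:X\to X$, every $a\in X$ and every $\lambda>0$, the variational inclusion*
$$a\in F(x)+\lambda M(x)\tag{4.2}$$
*has exactly one solution.*

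*If these conditions hold, then $g$ is a homeomorphism, it is unique up to a positive factor and a translation, and $X$ is isomorphic to a Hilbert space. Moreover, $M$ is (maximal) $\eta$-accretive if and only if $M\circ g^{-1}:X^*\to2^X$ is (maximal) monotone.*

PROOF. Assume (1). By Lemma 4.1 and Theorem 3.1, there is a bijection $\tilde g$ satisfying (3.6) for the field (4.1). Then $g=\tilde g\circ A$ satisfies (2).

Assume (2). The assertion about $M\circ g^{-1}$ follows directly from the definitions. The assertions about $g$ and $X$ follow from Theorem 3.2 applied to $g\circ A^{-1}$. Since $A$ is bi-Lipschitz, that theorem also shows that $g$ and $g^{-1}$ are bounded on bounded sets.

Let $F$ be Lipschitz continuous and $r'$-strongly $\eta$-accretive. Then $T=F\circ g^{-1}$ is continuous and bounded on bounded sets, and
$$\langle T\xi-T\zeta,\xi-\zeta\rangle\ge r'\tau^{1-q}\,\|g^{-1}(\xi)-g^{-1}(\zeta)\|\,\|\xi-\zeta\|.$$
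So $T$ is strictly monotone. Since $\|g^{-1}(\xi)\|\to\infty$ as $\|\xi\|\to\infty$, it satisfies the coercivity condition of Lemma 2.1 for every $\xi_0$. Hence $T+\lambda M\circ g^{-1}$ is onto, which solves (4.2). The solution is unique by strict monotonicity. This proves (3).

Finally, (3) with $F=A$ gives (1). ∎

**REMARK 4.1.** Condition (2) does not involve $A$. Thus, among admissible pairs, the validity of Minty's theorem depends only on the kernel.

**THEOREM 4.2.** *Let $(A,\eta)$ be admissible. Assume that, for each $y$, the mapping $J_q(\eta(\cdot,y))$ is continuous and, in case $\dim X=\infty$, takes neighbourhoods of $y$ onto neighbourhoods of $0$. Then the conditions of Theorem* 4.1 *are equivalent to the following.*

(4) *Every $\eta$-accretive mapping whose graph has at most three points has an $\eta$-accretive extension to any prescribed point of $X$.*

PROOF. Condition (4) is (P3) for the field (4.1), so it follows from (1) by Lemma 4.1.

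Conversely, assume (4). The hypotheses give (P1), and in infinite dimensions also (P2). In finite dimensions, fix $y$. The continuous mapping $k(z)=J_q(\eta(A^{-1}z,y))$ satisfies
$$\langle z-Ay,k(z)\rangle\ge r\sigma^{-q}\|z-Ay\|^q.$$
If $\|f\|<r\sigma^{-q}\varepsilon^{q-1}$, then $\langle z-Ay,k(z)-f\rangle>0$ on the sphere $\|z-Ay\|=\varepsilon$. By Brouwer's theorem, $k$ takes the value $f$ inside this sphere. So (P2) holds here too, and Theorem 3.1 gives (2). ∎

**COROLLARY 4.1.** *The space $X$ carries an admissible pair satisfying* (1) *if and only if it is isomorphic to a Hilbert space. In particular, let $X=\ell_p$ or $L_p[0,1]$ with $1<p<\infty$ and $p\ne2$. Then for every admissible pair there is a maximal $\eta$-accretive $M$ such that $A+M$ is not onto.*

PROOF. Necessity is part of Theorem 4.1. The last assertion follows because $\rho M$ is maximal $\eta$-accretive whenever $M$ is.

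For sufficiency, let $B:X\to X^*$ be the Riesz isomorphism of an equivalent inner product. Choose an odd mapping $h$ with $J_q(h(x))=\|x\|^{q-1}Bx/\|Bx\|$ for $x\neq0$. Then $A=I$ and $\eta(x,y)=h(x-y)$ form an admissible pair, and (2) holds with $g=B$. ∎

**COROLLARY 4.2.** *Let $(A,\eta)$ be admissible, with $\eta(x,y)=h(x-y)$. Then* (1) *holds if and only if there is a linear isomorphism $B:X\to X^*$ with $J_q(h(x))\sim Bx$ for all $x\ne0$.*

PROOF. Sufficiency is clear. Conversely, let $g$ be as in (2), with $g(0)=0$, and let $a\ne0$. The mapping $g(\cdot+a)$ also satisfies (2), so $g(x+a)=cg(x)+b$ for some $c>0$ and $b\in X^*$. If $c\ne1$, then $\xi\mapsto c\xi+b$ has a fixed point $g(x)$, and $g(x+a)=g(x)$, which is impossible. So $c=1$ and $b=g(a)$. Thus $g$ is an additive homeomorphism, and hence a linear isomorphism. ∎

**EXAMPLE 4.1.** On Euclidean $\mathbb R^n$ with $n\ge2$ and $q=2$, take $A=I$ and $\eta(x,y)=h(x-y)$, where $h(x)_i=2x_i+\sin x_i$. This pair is admissible, with $r=1$ and $\tau=3$. The direction of $h(t,2t,0,\dots,0)$ is not constant for $t>0$, so Minty's theorem fails by Corollary 4.2. By Theorem 4.2, some $\eta$-accretive mapping on at most three points cannot be extended to one further point.

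The last example shows that Theorem 4.1 needs the global Lipschitz continuity of $A$. It realizes the spherical geometry (3.5) that was excluded in Lemma 3.4.

**EXAMPLE 4.2.** On Euclidean $\mathbb R^3$ with $q=2$, put
$$\kappa(x,y)=x-y+x\times y,\qquad\eta(x,y)=|x-y|\,\frac{\kappa(x,y)}{|\kappa(x,y)|},\qquad Ax=(1+|x|^2)x,$$
with $\eta(x,x)=0$. The kernel $\eta$ is skew and $1$-Lipschitz, and $A$ is onto and locally Lipschitz continuous. Since $x\times y$ is orthogonal to $x$ and $y$,
$$\langle Ax-Ay,\kappa(x,y)\rangle=\langle Ax-Ay,x-y\rangle\ge\big(1+\tfrac12|x|^2\big)|x-y|^2.$$
Also $|\kappa(x,y)|\le(1+|x|^2)^{1/2}|x-y|$. Hence $A$ is $1$-strongly $\eta$-accretive.

Condition (2) fails. For the standard basis vectors $e_1,e_2$, the vectors $\kappa(e_1,0)$, $\kappa(0,e_2)$ and $\kappa(e_2,e_1)$ are linearly independent, whereas the corresponding differences of values of $g$ would sum to zero.

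Nevertheless (1) holds, by the usual KKM argument for monotone operators (see [21]). Let $M$ be maximal $\eta$-accretive, and fix $a\in\mathbb R^3$ and $\rho>0$. For $v\in M(y)$, put
$$K(y,v)=\{x:\langle a-Ax-\rho v,\kappa(x,y)\rangle\ge0\}.$$
This set is closed, and it is bounded because $A$ is strongly $\eta$-accretive. Let $v_i\in M(y_i)$, and let $x=\sum_i\lambda_iy_i$ be a convex combination. Since $\kappa$ is skew and affine in each variable,
$$\sum_i\lambda_i\langle a-Ax-\rho v_i,\kappa(x,y_i)\rangle=\frac\rho2\sum_{i,j}\lambda_i\lambda_j\langle v_i-v_j,\kappa(y_i,y_j)\rangle\ge0.$$
So $x$ lies in some $K(y_i,v_i)$. By the KKM theorem and compactness, all the sets $K(y,v)$ have a common point $x$. Maximality then gives $(a-Ax)/\rho\in M(x)$, that is, $a\in(A+\rho M)(x)$.

**REMARK 4.2.** In the proof of Theorem 4.1, condition (iii) of Definition 2.2 is used only in Steps 1 and 2 of Lemma 4.1. We do not know whether it can be omitted in infinite dimensions. Kernels that are not skew, and mappings $A$ that are not onto, are not covered by our results.

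## REFERENCES

1. G.J. Minty, Monotone (nonlinear) operators in Hilbert space, *Duke Math. J.* **29**, 341–346, (1962).
2. N.J. Huang and Y.P. Fang, A new class of general variational inclusions involving maximal η-monotone mappings, *Publ. Math. Debrecen* **62**, 83–98, (2003).
3. N.J. Huang and Y.P. Fang, Generalized m-accretive mappings in Banach spaces, *J. Sichuan Univ.* **38** (4), 591–592, (2001).
4. Y.P. Fang and N.J. Huang, H-accretive operators and resolvent operator technique for solving variational inclusions in Banach spaces, *Appl. Math. Lett.* **17**, 647–653, (2004).
5. R.U. Verma, A-monotonicity and applications to nonlinear variational inclusion problems, *J. Appl. Math. Stochastic Anal.* **17** (2), 193–195, (2004).
6. H.Y. Lan, Y.J. Cho and R.U. Verma, Nonlinear relaxed cocoercive variational inclusions involving (A, η)-accretive mappings in Banach spaces, *Computers Math. Appl.* **51**, 1529–1538, (2006).
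7. B. Calvert, Maximal accretive is not m-accretive, *Boll. Un. Mat. Ital.* (4) **3**, 1042–1044, (1970).
8. M.G. Crandall and T.M. Liggett, A theorem and a counterexample in the theory of semigroups of nonlinear transformations, *Trans. Amer. Math. Soc.* **160**, 263–278, (1971).
9. A. Cernès, Ensembles maximaux accrétifs et m-accrétifs, *Israel J. Math.* **19**, 335–348, (1974).
10. S. Reich, Extension problems for accretive sets in Banach spaces, *J. Funct. Anal.* **26**, 378–395, (1977).
11. H.H. Bauschke, X. Wang and L. Yao, General resolvents for monotone operators: characterization and extension, arXiv:0810.3905, (2008).
12. P. Chaipunya, On an open question about the equivalence of monotone maximality and surjectivity condition in CAT(0) spaces: Negative and partially positive answers, arXiv:2610.25080, (2026).
13. H. Debrunner and P. Flor, Ein Erweiterungssatz für monotone Mengen, *Arch. Math.* **15**, 445–447, (1964).
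14. R. Connelly, E.D. Demaine and G. Rote, Straightening polygonal arcs and convexifying polygonal cycles, *Discrete Comput. Geom.* **30**, 205–239, (2003).
15. P. Erdős and G. Szekeres, On some extremum problems in elementary geometry, *Ann. Univ. Sci. Budapest. Eötvös Sect. Math.* **3–4**, 53–62, (1960/61).
16. L.V. Kovalev, Quasiconformal geometry of monotone mappings, *J. London Math. Soc.* (2) **75**, 391–408, (2007).
17. F.E. Browder, Nonlinear maximal monotone operators in Banach space, *Math. Ann.* **175**, 89–113, (1968).
18. E. Zeidler, *Nonlinear Functional Analysis and its Applications II/B: Nonlinear Monotone Operators*, Springer-Verlag, New York, (1990).
19. I. Ekeland, On the variational principle, *J. Math. Anal. Appl.* **47**, 324–353, (1974).
20. L.V. Kovalev, D. Maldonado and J.-M. Wu, Doubling measures, monotonicity, and quasiconformality, arXiv:math/0611110, (2006).
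21. M. Lassonde, Convex KKM maps, monotone operators and Minty variational inequalities, arXiv:1503.06363, (2015).
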